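# The Price of Polyhedral Cluster Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral description explains each of $K$ clusters by one polyhedron whose half-spaces use at most $\beta$ features. The polyhedra need not come from a decision tree, and they may overlap or leave gaps away from the data. This freedom puts them beyond the reach of the lower bounds known for explainable $k$-means. We show that a polynomial loss is nevertheless unavoidable. For every $\beta=o(\log K)$ there are datasets on which each describable clustering costs at least $K^{1/2-o(1)}$ times the optimum, even with real coefficients and any number of half-spaces. On datasets of polynomial size we obtain $K^{1/4-o(1)}$. On the same datasets, $O(\log K)$ features per half-space reduce the loss to a constant. For axis-parallel half-spaces we prove a lower bound of $\Omega(K)$, which is optimal up to a factor $O(\log\log K)$.

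## 1 Introduction

A clustering is easier to use when membership in each cluster can be explained by simple conditions. Most of the theory of such explanations concerns decision trees with one leaf per cluster and one feature per test. For the $k$-means objective, requiring such a tree can multiply the cost by a factor linear in the number of clusters.

Lawless and Günlük [1] proposed a more flexible model, in which each cluster receives its own polyhedron. A data point is correctly explained if it lies in the polyhedron of its cluster and in no other. This relaxes decision trees in three ways. A condition may combine several features, the conditions need not form a hierarchy, and the polyhedra need not partition the feature space. In their experiments, polyhedra with one or three features per half-space describe $k$-means clusterings at least as accurately as trees do.

Does every dataset have a nearly optimal clustering that can be described in this way? With no limit on the number of features the answer is yes, by the Voronoi diagram. We show that the answer is no for sparse half-spaces, by a polynomial factor. On our datasets the error-free description problem of [1] is infeasible for *every* reasonably good reference clustering, however many half-spaces are allowed.

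A lower bound for trees can examine the root, whose hyperplane passes through the whole dataset. A polyhedral description may contain no such hyperplane. We instead take two points $x$ and $y$ supported on different features and ask which polyhedron contains $x+y$. Typically only the polyhedra of $x$ and $y$ can do so, which makes the two points compete. We prove that in a cheap clustering the outcome of this competition would depend on $y$ alone. By symmetry it would also depend on $x$ alone, and this is impossible.

### 1.1 Related Work

Dasgupta et al. [3] introduced the *price of explainability*, the worst-case ratio between the costs of the best explainable clustering and the best clustering. For $k$-means and axis-parallel trees with $K$ leaves, Gamlath et al. [4] and Esfandiari et al. [5] proved a lower bound of $\Omega(K)$, and Makarychev and Shan [6] proved $\Omega(K/\log K)$. Gupta et al. [7] showed that some such tree always has ratio $O(K\log\log K)$. We borrow from the lower bounds the device of surrounding well-separated centers by nearby points. The bounds themselves do not transfer to polyhedra. In the instance of [4], for example, the planted clusters have disjoint bounding boxes.

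Polyhedra with sparse half-spaces were used to form clusters by Lawless et al. [2] and to describe given clusters in [1]. Neither paper bounds the resulting loss in clustering cost. Gamlath et al. [4] suggest studying trees whose tests use several features. These trees are a special case of our model.

Allowing several polyhedra per cluster, as proposed in [1], changes the answer. Makarychev and Shan [8] achieve ratio $O(\log^2K\log\log K)$ with an axis-parallel tree that has at most $2K$ leaves. Together with our results, this shows that doubling the number of boxes helps far more in the worst case than allowing $o(\log K)$ features per half-space.

Viewing a convex partition of a product space as an auction is familiar from mechanism design, notably Roberts' theorem [9], although we use no result from that area. We also use canonical paths in the hypercube, the compactness argument of de Bruijn and Erdős [10], and a basic fact about correlated signs [11].

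### 1.2 Main Contributions

- We prove that polyhedral descriptions with $o(\log K)$ features per half-space have price at least $K^{1/2-o(1)}$. To our knowledge this is the first polynomial lower bound that assumes no tree structure.
- We prove a bound of $K^{1/4-o(1)}$ on datasets of polynomial size. It persists when an inverse-polynomial fraction of the points may be explained incorrectly.
- We show that on these datasets the price falls from polynomial to constant at $\beta=\Theta(\log K)$.
- We determine the price of describing each cluster by one box up to a factor $O(\log\log K)$.

Section 2 defines the price and states the theorems. Section 3 treats boxes, where the main idea is simplest, and Section 4 treats general sparse half-spaces. Proofs are deferred to the Appendix.

## 2 Problem Formulation

A dataset $\mathcal X$ is a finite multiset in $\mathbb R^m$. The cost of a partition $C_1,\dots,C_K$ of $\mathcal X$ is
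$$\sum_{k=1}^K\ \min_{\mu\in\mathbb R^m}\ \sum_{x\in C_k}\|x-\mu\|_2^2,$$
and $\mathrm{OPT}$ denotes the smallest such cost. A polyhedron is *$\beta$-sparse* if it is an intersection of finitely many half-spaces $\{x:w^Tx\le w_0\}$ with $\|w\|_0\le\beta$. We place no bound on the coefficients or on the number of half-spaces, so our lower bounds apply to every variant in [1].

**Definition 1 (Price).** A clustering is *$\beta$-describable* if there are $\beta$-sparse polyhedra $P_1,\dots,P_K$ such that every point of $C_k$ lies in $P_k$ and in no other polyhedron. The *price* of a dataset with $\mathrm{OPT}>0$ is the smallest cost of a $\beta$-describable clustering divided by $\mathrm{OPT}$. Its supremum over all datasets is $\rho_\beta(K)$.

The leaves of an axis-parallel tree give a $1$-describable clustering. Hence $\rho_\beta(K)\le\rho_1(K)=O(K\log\log K)$ by [7]. Throughout, $K$ is larger than an absolute constant.

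**Theorem 2.1.** *We have $\rho_1(K)=\Omega(K)$, already on datasets with $O(\log K)$ features and $K^{O(1)}$ points.*

**Theorem 2.2.** *Let $1\le\beta\le\log_2K$ and $M=\lceil(100\log_2K/\beta)^\beta\rceil$.*

*(a) Some dataset has price at least $K^{1/2}/M^{50}$.*

*(b) Some dataset with $K^{O(1)}$ points and features has price at least $K^{1/4}/M^{50}$.*

*Both datasets have price at most $6$ if $16\log_2K$ features per half-space are allowed.*

If $\beta=o(\log K)$ then $M=K^{o(1)}$. More generally, for each $\epsilon>0$ there is a $c>0$ such that $\rho_\beta(K)\ge K^{1/2-\epsilon}$ for large $K$ and all $\beta\le c\log K$.

### 2.1 Centers, Satellites and Test Points

Each construction has $K$ *centers* at pairwise distance at least $\Delta$. Some centers have one or two *satellites*, at distance exactly $\delta$, where $0<\delta<\Delta/2$. There is also a set $\mathcal T$ of *test points*, which includes the centers and satellites.

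A family of $K$ sets is *admissible* if every test point $x$ lies in exactly one of them, denoted $P(x)$, and the centers lie in different sets. A center $c$ is *cut* if one of its satellites is outside $P(c)$.

**Lemma 2.3.** *Suppose $\mathcal T$ is finite and every admissible family of $\beta$-sparse polyhedra cuts at least $J$ centers, where $0<J\le K$. Then some dataset has price at least $J\Delta^2/(24K\delta^2)$. It has $O(K^2|\mathcal T|\operatorname{diam}(\mathcal T)^2/\delta^2)$ points.*

The model of [1] also permits $\alpha$ incorrectly explained points. To allow for this, replace each point of the dataset by $2\alpha$ copies. Every location then lies in exactly one polyhedron, and at least half of its copies belong to the corresponding cluster. Our lower bounds therefore lose at most a factor of two. In Theorems 2.1 and 2.2(b), $\alpha$ is a $K^{-O(1)}$ fraction of the resulting dataset.

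## 3 Axis-Parallel Half-Spaces

Let $b=\lceil20\ln K\rceil$ and $T=\lfloor K/12\rfloor$. The features form six blocks $B_i$, $i\in\mathbb Z_6$, each of size $b$. Blocks $i$ and $i+1$ are *adjacent*, and $z_i$ denotes the indicator vector of $B_i$.

Choose $12T$ words in $\{0,1\}^b$ at Hamming distance at least $b/4$ from each other and from both constant words. Random words work, since by Hoeffding's inequality each requirement fails with probability at most $\exp(-b/8)\le K^{-2.5}$.

For each ordered pair $(i,j)$ of adjacent blocks and each $h\in\{0,\dots,T-1\}$, place an unused word $w$ on $B_i$. Create a center and a satellite
$$c_{ijh}=w+\tfrac hT z_j,\qquad c'_{ijh}=w+\tfrac{h+1}T z_j .$$
Bring the number of centers up to $K$ with *padding centers* at positions $2b,4b,\dots$ on the first axis. These have no satellites. The test points are all $x$ and $x+z_i$, where $x$ is a center, a satellite, or some $z_j$.

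Two centers whose words lie on the same block have squared distance at least $b/4$. If their words lie on different blocks, one center is constant on the block carrying the other's word, and the squared distance is at least $b/8$. We can thus take $\Delta^2=b/8$ and $\delta^2=b/T^2$.

**Lemma 3.1.** *Every admissible family of boxes cuts a center.*

Lemma 2.3 now gives price at least $T^2/(192K)$, which proves Theorem 2.1.

## 4 Sparse Half-Spaces

The proof for boxes relies on their product structure. For $\beta\ge2$ a polyhedron can trade one feature against another, so we must measure how strongly points compete. We also need many more blocks, so that most pairs of them do not interact.

It is convenient to enlarge the model. A *constraint with support $S$* is a set $\{x:x_S\in C\}$ with $C\subseteq\mathbb R^S$ convex. A *cell* is an intersection of constraints, one for each set $S$ of at most $\beta$ features. Every $\beta$-sparse polyhedron is a cell.

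### 4.1 Construction of the Dataset

We may assume $M^{50}\le\sqrt K$, as otherwise a one-dimensional dataset proves Theorem 2.2. Let $b=\lceil3\log_2K\rceil$, and let $N=2^r$ be the smallest power of two with $N\ge M^3\sqrt K$. Then $N\le K$, $r\le M/100$ and $\beta\le b\le M/25$. The two parts of the theorem use the following parameters.

| Part | $T$ | $q$ | $p$ | $\Lambda$ |
|---|---|---|---|---|
| (a) | $\lfloor\sqrt K/M^{23}\rfloor$ | $1$ | $0$ | $[0,2]$ |
| (b) | $\lfloor(\sqrt K/M^{23})^{1/2}\rfloor$ | $T$ | $1/K$ | $[0,2]\cap p\mathbb Z$ |

In both parts,
$$\sqrt K/(4M^{23})\le qT\le\sqrt K/M^{23}.\tag{1}$$
Put $s=qM^{16}$ and $\Theta=[-2,2]\cap\frac1T\mathbb Z$. The elements of $\Theta$ other than $\pm2$ are *interior*.

**Features.** Each vertex $a$ of the $r$-dimensional hypercube graph has its own block $B_a$ of $b$ features. For an edge $e=aa'$, write $F=F_e=B_a\cup B_{a'}$ and fix an order on $F$. Vectors on a subset of the features are extended by zeros. A *pattern* on $F$ is a pair $(S,z)$ with $S\subseteq F$, $|S|\le\beta$ and $z\in\{0,\pm1,\pm2\}^S$. There are at most $(10\mathrm eb/\beta)^\beta\le M$ patterns.

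**Lines.** A *template* on $e$ consists of:

- a feature $u\in F$;
- a *base*, which is the indicator vector of $B_a$, of $B_{a'}$ or of $F$;
- a set $D\subseteq F\setminus\{u\}$ that differs from an initial segment of $F$ in at most $\beta$ elements.

Each edge has at most $6b(2b+1)M\le M^3$ templates. Obtain $v$ from the base by writing $2$ on $D$. For $\omega\in\{\pm1\}^F$ and $\theta\in\Theta$, let $x(\omega,\theta)$ have coordinate $\theta$ at $u$ and $v_d\omega_d$ at every other $d\in F$. Fixing $\omega$ and varying $\theta$ gives a *line* of the template.

**Centers.** For every edge, template and interior $\theta$, draw $s$ independent uniform vectors $\omega$. Each gives a center $x(\omega,\theta)$ on that edge, with satellites $x(\omega,\theta\pm1/T)$. By (1) there are at most $(rN/2)M^3\cdot4Ts\le K$ such centers. Add padding centers as in Section 3.

**Test points.** Let $G_e$ consist of the vectors on $F_e$ with one coordinate in $\Theta$ and the others in $\{0,\pm1,\pm2\}$. Let $Y_a=\{\pm1\}^{B_a}$ and $Y=\bigcup_aY_a$. The test points are the padding centers and all points
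$$x+\lambda y,\qquad x\in\textstyle\bigcup_eG_e,\quad y\in Y,\quad\lambda\in\Lambda .$$
In part (a) this set is infinite. A finite subset is extracted in Appendix A.7.

Call a function of $\omega$ *simple* if it is a maximum of functions that each depend on at most $\beta$ signs. The next lemma says that sets defined by simple functions cannot avoid the centers.

**Lemma 4.1.** *The centers can be chosen at pairwise distance at least $1$ so that the following holds. For every template, every interior $\theta$, and every set*
$$Z=\{\omega:f_-(\omega)+f_+(\omega)>2f_0(\omega)+2p\}$$
*with $f_-,f_0,f_+$ simple, at least $\frac s2\Pr[Z]-M^4$ of the $s$ sampled vectors lie in $Z$.*

Fix such a choice, so that $\Delta=1$ and $\delta=1/T$. Theorem 2.2 follows from Lemma 2.3 and the next result.

**Theorem 4.2.** *Every admissible family of cells cuts at least $Nq/M^2$ centers.*

### 4.2 Competition Between Distant Points

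Fix an admissible family of cells, and let $O=P(0)$. For $y\in Y$ and $\lambda\in\Lambda$, define
$$L_\lambda=\begin{cases}\emptyset&\text{if }\lambda y\in O,\\ \{x\in\mathbb R^m:x+\lambda y\in P(\lambda y)\}&\text{otherwise,}\end{cases}\qquad \Phi_y(x)=\sup\{\lambda\in\Lambda:x\notin L_\lambda\}.$$
Informally, $\Phi_y(x)\in[0,2]$ is the multiple of $y$ needed to win against $x$.

Each $L_\lambda$ is a cell. When it is empty, take all its constraints to be empty. Let $\varphi_S(x_S)$ be the supremum of those $\lambda$ for which $x$ violates the constraint of $L_\lambda$ with support $S$. Then
$$\Phi_y(x)=\max_{|S|\le\beta}\varphi_S(x_S).\tag{2}$$
Since constraints are convex, each $\varphi_S$ is *quasi-convex*: its value on a segment is at most its larger value at the two ends. The same is then true of $\Phi_y$. Every nonempty $L_\lambda$ is convex and contains $0$, so
$$\Phi_y(x)\le\Phi_y(2x).\tag{3}$$

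**Lemma 4.3.** *For all but an $M^{-2}$ fraction of the pairs $(e,y)$, the following hold for every $x\in G_e$ and $\lambda\in\Lambda$.*

*(i) We have $x+\lambda y\in P(x)\cup P(\lambda y)$, and $P(x)=P(\lambda y)$ only if both equal $O$.*

*(ii) We have $x+\lambda y\in P(x)$ if and only if $x\notin L_\lambda$. Hence $\Phi_y(x)=\sup\{\lambda\in\Lambda:x+\lambda y\in P(x)\}$.*

Call $e$ *good for $y$* if (i) and (ii) hold and fewer than $q$ centers on $e$ are cut.

By (ii), $\Phi_y$ is concave across each uncut center, up to the error $p$. By (2), this information extends from the centers to most lines. A concave function tends to decrease as its argument spreads out, whereas (3) says that $\Phi_y$ cannot do so. This forces $\Phi_y$ to be essentially constant.

**Lemma 4.4.** *If $e$ is good for $y$, there is a number $A_e$ with the following property. For either endpoint $a$ of $e$, a uniform $x\in Y_a$ satisfies*
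$$A_e-1/M\le\Phi_y(x)\le\Phi_y(2x)\le A_e+1/M$$
*with probability $1-O(1/M)$.*

If few centers are cut, these constants nearly agree across the hypercube. The strength of $y$ then does not depend on its opponent. Two strong points would leave a test point uncovered, and two weak points would cover a test point twice. Appendix A.6 makes this precise.

## 5 Conclusion

Giving up the tree structure does not remove the polynomial price of explaining $k$-means. With one box per cluster the price remains nearly linear. With one sparse polyhedron per cluster it remains polynomial until half-spaces use $\Omega(\log K)$ features.

For constant $\beta\ge2$ the exponent lies between $1/2$ and $1$, and we do not determine it. We also do not know whether the exponent $1/2$ can be reached on datasets of polynomial size. Finally, our constant upper bound for $O(\log K)$ features concerns only the datasets constructed here.

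## A Appendix

### A.1 Proof of Lemma 2.3

Let $H=\lceil|\mathcal T|\operatorname{diam}(\mathcal T)^2/\delta^2\rceil$. Take $KH$ copies of each center, $H$ copies of each satellite, and one copy of every other test point. Assigning each point to a nearest center shows that $\mathrm{OPT}\le3KH\delta^2$. There are more than $K$ distinct points, so $\mathrm{OPT}>0$.

We bound costs from below by pairing points. Two points $x,c$ in a cluster with mean $\mu$ contribute
$$\|x-\mu\|^2+\|c-\mu\|^2\ge\tfrac12\|x-c\|^2.\tag{4}$$

A describable clustering keeps all copies of a point together. If two centers share a cluster, its cost is at least $KH\Delta^2/2$.

Otherwise the polyhedra are admissible, and each cluster contains exactly one center. For every cut center, choose one satellite that lies in another cluster. This satellite is at distance at least $\Delta/2$ from the center of that cluster. At most $K$ satellites are chosen, so their copies can be paired with distinct copies of the centers of their clusters. By (4), the cost is at least $JH\Delta^2/8$.

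In both cases the ratio to $\mathrm{OPT}$ is at least $J\Delta^2/(24K\delta^2)$. ∎

### A.2 Proof of Lemma 3.1

Suppose no center is cut. Each box contains exactly one center. Say that a box is *attached* to block $i$ if its center is nonzero on $B_i$. No box is attached to two distinct non-adjacent blocks. A box that is not attached to $i$ is closed under setting the coordinates in $B_i$ to zero.

The box $P(z_i)$ is attached to $i$. Otherwise it would contain $0$, hence the unit cube on $B_i$, and hence the two centers $c_{i,i-1,0}$ and $c_{i,i+1,0}$.

Let $x$ be a center, a satellite or some $z_j$, supported on blocks $i+2,i+3,i+4$. If $P(x+z_i)$ is attached to $i$, then it is attached to none of these three blocks, so it contains $z_i$. Otherwise it contains $x$. Thus
$$P(x+z_i)\in\{P(x),P(z_i)\}.\tag{5}$$
Say that $i$ *wins* $x$ if $x+z_i\in P(z_i)$.

Let $j,j'$ be adjacent blocks among $i+2,i+3,i+4$, and suppose that $i$ wins $z_j$. We claim that $i$ wins $z_{j'}$. The intervals of $P(z_i)$ on $B_j$ contain $[0,1]$. We show by induction that its intervals on $B_{j'}$ contain $h/T$ for $h=0,\dots,T$.

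The case $h=0$ is clear. If the statement holds for some $h<T$, then $i$ wins $c=c_{jj'h}$. Suppose $i$ does not win the satellite $c'$. By (5), $c'+z_i\in P(c')=P(c)$. A box containing $c$ and $c'+z_i$ also contains $c+z_i$, so $P(c)=P(z_i)$. But then $i$ does win $c'$. This proves the statement for $h+1$, and the case $h=T$ proves the claim.

Consequently each $i\in\{0,2,4\}$ wins both or neither of $z_{i+2}$ and $z_{i+4}$, so the total number of these wins is even. However, the boxes $P(z_0),P(z_2),P(z_4)$ are distinct. By (5), each of the three pairs then has exactly one winner, a contradiction. ∎

### A.3 Proof of Lemma 4.1

Consider two sampled centers. There are at least $b-2$ coordinates on which the first is a nonzero integer with a random sign and the second is an integer. Their distance is therefore below $1$ with probability at most $2^{2-b}\le4/K^3$. The probability that this happens for some pair is at most $2/K$.

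A simple function is specified by at most $M$ numbers, one for each assignment of at most $\beta$ signs. Its value at $\omega$ is the largest number whose assignment agrees with $\omega$. A set $Z$ is determined by the orderings of three such lists and by which triples of entries satisfy the defining inequality. This amounts to at most $3M^2+M^3$ comparisons, so there are at most $2^{2M^3}$ sets $Z$.

The number $X$ of samples in a fixed $Z$ is binomial, so $\mathbb E\exp(-X)\le\exp(-s\Pr[Z]/2)$. By Markov's inequality,
$$\Pr\big[X<\tfrac s2\Pr[Z]-M^4\big]\le\exp(-M^4).$$
A union bound over the sets $Z$ and the at most $K$ choices of edge, template and $\theta$ completes the proof. ∎

### A.4 Proof of Lemma 4.3

For each cell $Q\ne O$, choose a constraint violated by the origin, and call its support the *anchor* of $Q$. Every point of $Q$ is nonzero somewhere on the anchor. For a set $U$ of features, let $\mathcal Q(U)$ consist of $O$ and the cells whose anchors meet $U$. The cell of any test point supported on $U$ belongs to $\mathcal Q(U)$.

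*Selecting constraints.* Fix an edge $e$ and a cell $Q$. For $u\in F$ and a pattern $(S,z)$ with $u\notin S$, consider the constraints of $Q$ whose supports meet $F$ only within $S\cup\{u\}$. On points of $\mathbb R^F$ with $x_S=z$, each of them confines $x_u$ to an interval. A finite intersection of intervals equals the intersection of at most two of them, and we select those constraints. Doing this for all $u$ and $(S,z)$ selects at most $4bM\le M^2$ constraints for $(e,Q)$. Every point of $G_e\setminus Q$ violates one of them.

Similarly, for each $y\in Y$ select at most two constraints for $(y,Q)$ such that every point of $\mathbb Ry\setminus Q$ violates one of them.

*Counting pairs.* Let $B$ be the block of $y$. We require that:

1. $B$ is disjoint from $F$.
2. For each $Q\in\mathcal Q(F)$, $B$ misses the anchor of $Q$ and the supports of the constraints selected for $(e,Q)$.
3. For each $Q\in\mathcal Q(B)$, $F$ misses the supports of the constraints selected for $(y,Q)$.

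Choose $e$ and $y$ independently and uniformly. A given feature lies in $F$ with probability $2/N$ and in $B$ with probability $1/N$. So both $\mathcal Q(F)$ and $\mathcal Q(B)$ have expected size at most $1+2\beta K/N\le3\beta K/N$. Some requirement fails with probability at most
$$\frac2N+\frac{3\beta K}N\cdot\frac{\beta(M^2+1)+4\beta}N\le\frac{M^4K}{N^2}\le M^{-2}.$$

*The two properties.* Assume the requirements hold. We have $P(x)\in\mathcal Q(F)$ and $P(\lambda y)\in\mathcal Q(B)$, and by requirement 2 these families share only $O$. The cell $Q=P(x+\lambda y)$ belongs to at least one of them. If $Q\in\mathcal Q(F)$, then $x$ satisfies the constraints selected for $(e,Q)$, because $x+\lambda y$ does. Hence $Q=P(x)$. Likewise, $Q\in\mathcal Q(B)$ implies $Q=P(\lambda y)$. This proves (i).

If $\lambda y\in O$, then $Q\in\{P(x),O\}\subseteq\mathcal Q(F)$, so $Q=P(x)$, while $L_\lambda=\emptyset$. If $\lambda y\notin O$, then $P(x)\ne P(\lambda y)$, and $x+\lambda y$ lies in exactly one of the two. In both cases (ii) follows. ∎

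### A.5 Proof of Lemma 4.4

Write $\Phi=\Phi_y$ and $e=aa'$. Let $\xi$ be uniform on $\{\pm1\}^F$ and $x$ uniform on $Y_a$. It suffices to find $A_e$, not depending on the endpoint, such that each of
$$\Phi(x)\ge A_e-1/M,\qquad\Phi(2\xi)\le A_e+1/M\tag{6}$$
holds with probability $1-O(1/M)$. Indeed, for an independent uniform $x'\in Y_{a'}$, the point $2x$ is the midpoint of $2(x+x')$ and $2(x-x')$. Both are distributed as $2\xi$, so quasi-convexity and (3) give the lemma.

Fix a template on $e$. A line has a *kink* at an interior $\theta$ if
$$\Phi(x(\omega,\theta-1/T))+\Phi(x(\omega,\theta+1/T))>2\Phi(x(\omega,\theta))+2p.$$

There is no kink at an uncut center $c$. To see this, let $c_\pm$ be its satellites and suppose $c_\pm+\lambda_\pm y\in P(c)$ with $\lambda_\pm\in\Lambda$. By convexity, $c+\lambda y\in P(c)$ for all $0\le\lambda\le(\lambda_-+\lambda_+)/2$. Lemma 4.3(ii) gives $\Phi(c)\ge(\lambda_-+\lambda_+)/2-p$. Now take suprema over $\lambda_\pm$, using Lemma 4.3(ii) at $c_\pm$.

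Let $Z_\theta$ be the set of $\omega$ with a kink at $\theta$. Let $n_\theta$ count the cut centers sampled for this template and $\theta$. By (2), Lemma 4.1 applies to $Z_\theta$. Hence
$$\Pr[Z_\theta]\le\frac{2(n_\theta+M^4)}{qM^{16}},\qquad\sum_\theta n_\theta<q.\tag{7}$$

**Part (a).** Here $q=1$ and $p=0$, so $\Pr[Z_\theta]\le2M^{-12}$. Call a line *irregular* if $\Phi$ is not constant on it but attains its minimum at an interior point. The minimizers on any line form an interval of $\Theta$. On an irregular line, some endpoint of this interval is interior, and there is a kink at that endpoint.

Within one template, few such intervals are possible. By (2), there are at most $M$ quasi-convex functions $f_\pi(\theta)$, indexed by assignments $\pi$ of at most $\beta$ signs, with
$$\Phi(x(\omega,\theta))=\max\{f_\pi(\theta):\pi\text{ agrees with }\omega\}.$$
Let $\nu$ be the minimum on a line. The sets $\{\Phi\le\nu\}$ and $\{\Phi<\nu\}=\emptyset$ are intersections of intervals, one for each agreeing $\pi$. Each is already the intersection of at most two of these intervals. So the minimizers of $\Phi$ on the line are exactly the minimizers of a maximum of four functions $f_\pi$.

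This leaves at most $M^4$ intervals and $2M^4$ endpoints. At most a $4M^{-8}$ fraction of the lines of each template are therefore irregular.

We now run a random process for $M^2$ rounds. Let $\xi^0,\xi^1,\dots$ be independent and uniform on $\{\pm1\}^F$, and let $x^1\in Y_a$ be the restriction of $\xi^0$ to $B_a$. Round $i$ turns $x^i$ into $x^{i+1}\in\{\pm1\}^F$ as follows.

1. Using (2), choose $S\subseteq F$ with $|S|\le\beta$ such that $\Phi(x')\ge\Phi(x^i)$ for all $x'\in\mathbb R^F$ that agree with $x^i$ on $S$.
2. Visit the features $u\in F\setminus S$ in order, and set coordinate $u$ to $2\xi^i_u$.
3. Visit the features $u\in S$. If $\Phi$ is constant on the current line in direction $u$, set coordinate $u$ to $2\xi^i_u$. Otherwise move to an end of the line with the smaller value.
4. Divide the resulting vector by two.

Every line used belongs to a template whose set $D$ consists of the features already visited in that round. Its sign vector is obtained by taking $\xi^i$ on $D$ and $\xi^{i-1}$ off $D$, and flipping at most $\beta$ signs in each part. For a fixed template and fixed flips, this vector is uniform. There are $M^2$ rounds, at most $M^3$ templates and at most $M^2$ choices of flips. So the process meets an irregular line with probability at most $M^7\cdot4M^{-8}=4/M$.

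Suppose it meets none. In step 2 the current point is an interior minimizer on each line, so $\Phi$ stays constant. In step 3, $\Phi$ strictly decreases on each non-constant line. Step 4 does not increase $\Phi$, by (3). By (2), $\Phi$ takes at most $M$ values on $\{0,\pm1,\pm2\}^F$, so at most $M$ rounds decrease it. In every other round all lines used are constant, and hence $\Phi(2\xi^i)=\Phi(x^i)$.

Averaging over the rounds gives an index $i$ with
$$\Pr\big[\Phi(2\xi^i)=\Phi(x^i)\le\Phi(x^1)\big]\ge1-5/M.$$
Since $\xi^i$ is independent of $x^i$, there is a single value $A_e$ that $\Phi(2\xi)$ takes with probability at least $1-5/M$. This majority value does not depend on the endpoint $a$. Moreover, $\Phi(x^1)\ge A_e$ with probability at least $1-10/M$. This proves (6).

**Part (b).** Here $q=T$. Summing (7) over $\theta$ shows that at most a $10M^{-12}$ fraction of the lines of each template have any kink. On a line without kinks, $\Phi(x(\omega,\theta))-pT^2\theta^2$ is concave in $\theta\in\Theta$. Replacing $\theta$ by a random element of $\{\pm2\}$ with mean $\theta$ therefore raises the expectation of $\Phi$ by at most $4pT^2\le M^{-12}$.

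Start from a point $X$ that is uniform either on $\{\pm1\}^F$ or on $Y_a$. Replace its coordinates in this way, independently and in order. The final point is $2\xi$ with $\xi$ uniform, and the line used at each step is uniform in a fixed template. Put $V_0=\Phi(X)$, $V_1=\Phi(2\xi)$ and $\varepsilon=M^{-7}$. Since $0\le\Phi\le2$, summing over the $2b$ steps gives
$$\mathbb E[h(X)(V_1-V_0)]\le2b\cdot21M^{-12}\le\varepsilon\tag{8}$$
for every function $h$ with values in $[0,1]$.

First let $X$ be uniform on $\{\pm1\}^F$. The function $\psi(t)=t-t^2/4$ has $0\le\psi'\le1$ on $[0,2]$. Since $X$ and $\xi$ have the same distribution, (3) gives $\mathbb E\psi(V_1)\ge\mathbb E\psi(V_0)$. On the other hand,
$$\psi(V_1)-\psi(V_0)=\psi'(V_0)(V_1-V_0)-\tfrac14(V_1-V_0)^2.$$
By (8), it follows that $\mathbb E(V_1-V_0)^2\le4\varepsilon$.

The pairs $(X_u,\xi_u)$ are independent and have correlation $1/2$. In the Fourier expansion of $\operatorname{Cov}(V_0,V_1)$, a term of degree $d\ge1$ thus carries the factor $2^{-d}$ [11, Chapter 2]. Cauchy–Schwarz gives $\operatorname{Cov}(V_0,V_1)\le\frac14(\operatorname{Var}V_0+\operatorname{Var}V_1)$. Therefore
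$$\operatorname{Var}\Phi(2\xi)\le2\operatorname{Var}(V_1-V_0)\le8\varepsilon.$$
Set $A_e=\mathbb E\Phi(2\xi)$. Chebyshev's inequality gives the second bound in (6).

Now let $X$ be uniform on $Y_a$, and take $h$ in (8) to be the indicator of $V_0<A_e$. Then
$$\mathbb E\max(A_e-V_0,0)\le\mathbb E|A_e-V_1|+\varepsilon\le\sqrt{8\varepsilon}+\varepsilon .$$
Markov's inequality gives the first bound in (6). ∎

### A.6 Proof of Theorem 4.2

Suppose fewer than $Nq/M^2$ centers are cut. There are $rN/2\ge N$ edges, so at most an $M^{-2}$ fraction of them carry $q$ or more cut centers. By Lemma 4.3, $e$ is good for $y$ for all but a $2M^{-2}$ fraction of the pairs $(e,y)$.

Choose $y\in Y$ and vertices $a_0,a$ independently and uniformly. Join $a_0$ to $a$ by correcting their differing bits from left to right. Each edge lies on this path with probability $1/N$. So the path contains an edge that is not good for $y$ with probability at most $r/M^2\le1/M$. Fix an $a_0$ for which this bound holds, and let $A(y)$ be a median of $\Phi_y$ on $Y_{a_0}$.

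If $e$ is good for $y$, Lemma 4.4 puts the medians of $\Phi_y$ at both endpoints within $1/M$ of $A_e$. The path has at most $r\le M/100$ edges, and it is empty with probability $1/N$. Hence, for independent uniform $x,y\in Y$, the following holds with probability $1-O(1/M)$: the block of $x$ is an endpoint of an edge that is good for $y$, and
$$A(y)-\tfrac14\le\Phi_y(x)\le\Phi_y(2x)\le A(y)+\tfrac14.\tag{9}$$
The same is true with $x$ and $y$ exchanged.

Next we show that $x\in O$ is unlikely. For a vertex $a$, take a template whose base is the indicator of $B_a$, with $D=\emptyset$ and $u\in B_a$. Its points with $\theta=\pm1$ form $Y_a$. For each of these two values of $\theta$, apply Lemma 4.1 with $f_\pm=1/2$ and with $f_0$ the indicator of $x(\omega,\theta)\notin O$, which is simple. Then $Z$ is the event $x(\omega,\theta)\in O$. Since $O$ contains only one center,
$$\Pr[x\in O]\le2(1+M^4)/s=O(1/M).$$

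The numbers $A(x)$ and $A(y)$ are independent and identically distributed. With probability at least $1/2$, they are both below $3/2$ or both at least $3/2$. As $M$ is large, we can choose such a pair with $x\notin O$ for which the statement containing (9) holds in both directions.

If both numbers are below $3/2$, then $\Phi_y(2x)<2$ and $\Phi_x(2y)<2$. By Lemma 4.3(ii), the test point $2x+2y$ lies in neither $P(2x)$ nor $P(2y)$. This contradicts Lemma 4.3(i).

If both are at least $3/2$, then $\Phi_y(x)>1$ and $\Phi_x(y)>1$. By Lemma 4.3(ii) and convexity, the test point $x+y$ lies in both $P(x)$ and $P(y)$. These cells must then coincide, and by Lemma 4.3(i) they equal $O$. This contradicts $x\notin O$. ∎

### A.7 Proof of Theorem 2.2

Let $J=Nq/M^2\le K$.

*A finite test set for part (a).* We claim that some finite $\mathcal T'\subseteq\mathcal T$, containing the centers and satellites, already forces $J$ cuts. Suppose not. Then every such $\mathcal T'$ has an admissible family of $\beta$-sparse polyhedra with fewer than $J$ cuts.

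Consider the labelings $\mathcal T\to\{1,\dots,K\}$ whose restriction to $\mathcal T'$ comes from such a family. They form a nonempty closed subset of the compact space $\{1,\dots,K\}^{\mathcal T}$, and this subset shrinks as $\mathcal T'$ grows. So one labeling works for every $\mathcal T'$. Using it, define cells
$$P_k=\big\{x:\ x_S\in\operatorname{conv}\{x'_S:x'\text{ has label }k\}\text{ for all }|S|\le\beta\big\}.$$
Every point with label $k$ lies in $P_k$. Conversely, if a test point $x$ lies in $P_k$, this is witnessed by finitely many points with label $k$. Every $\beta$-sparse polyhedron containing these points contains $x$, so $x$ has label $k$. The cells are thus admissible and cut fewer than $J$ centers, contrary to Theorem 4.2.

*Size in part (b).* We have $|G_e|\le2b\,5^{2b}(4T+1)$, $|Y|=N2^b$ and $|\Lambda|=2K+1$. Hence $|\mathcal T|$, $\operatorname{diam}(\mathcal T)/\delta$ and the number $bN$ of features are all $K^{O(1)}$.

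*Lower bounds.* In both parts, Theorem 4.2, Lemma 2.3 and (1) give price at least
$$\frac{NqT^2}{24M^2K}\ge\frac{M\cdot qT\cdot T}{24\sqrt K}\ge\frac T{96M^{22}}.$$
Substituting the two values of $T$ proves (a) and (b).

*Upper bound.* Every center has at most $2b$ nonzero coordinates. The Voronoi cells of the centers are therefore $4b$-sparse, and $4b\le16\log_2K$. Adding small distinct constants to the squared distances removes ties on the data without changing the normals.

If $K_0$ centers have satellites, the resulting clustering costs at most $(2K_0+1)H\delta^2\le3K_0H\delta^2$, with $H$ as in Appendix A.1. Now take an optimal clustering that keeps copies together. If two centers share a cluster, it costs at least $KH/2$. Otherwise each satellite is at distance at least $\delta$ from the center of its cluster, and the pairing in Appendix A.1 gives cost at least $K_0H\delta^2/2$. In either case the ratio is at most $6$. ∎
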